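\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\Explore}{\textnormal{\textsc{Explore}}}
\newcommand{\Descend}{\textnormal{\textsc{Descend}}}
\newcommand{\Refine}{\textnormal{\textsc{Refine}}}
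\newcommand{\stend}{\hfill$\square$}

\begin{document}

\title{When can a Nash equilibrium be learned\\ from noisy best responses?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An external entity queries the best-response (BR) mappings of the agents in a generalized Nash game and receives noisy answers. Franci, Fabiani and Bemporad gave a scheme for this problem whose queries converge to an equilibrium if its own parameters converge to a suitable limit. We give a scheme whose guarantees depend only on the game and the noise. For all continuous BRs and all unbiased, uniformly integrable noise, its queries almost surely approach a connected set of equilibria. They converge to a single equilibrium if the equilibrium set is totally disconnected, or if the BRs are H\"older and the noise has a bounded moment of order above one. Under an error bound and bounded variance the rate is $O(\sqrt{\log\log k/k})$, which is optimal. We also show that these conditions cannot be dropped. In particular, under Gaussian noise, some scheme converges in all games with continuous BRs if and only if there are just two scalar agents. With three agents, every randomized scheme fails almost surely in some game, even without noise.
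\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{o} steer a population of selfish agents, one must first be able to forecast where they will settle. A grid operator setting tariffs for electric vehicles (EVs), for instance, needs the charging profile that the tariffs will induce. It does not know the owners' costs, and it cannot expect exact answers to its questions.

Franci, Fabiani and Bemporad \cite{franci}, building on the noise-free method of \cite{fabiani}, model this task as follows. The agents play a generalized Nash equilibrium problem (GNEP). An external entity proposes strategy profiles, receives unbiased but noisy best responses (BRs), and seeks a generalized Nash equilibrium (GNE). Their main result \cite[Th.~1]{franci} states that the queries and the corresponding BRs converge to the same GNE. It uses five standing assumptions on the learning procedure, and a uniqueness condition at the limit of the learned parameters. The existence of that limit is in effect a further hypothesis (Remark~\ref{rem:source}). This leaves open in which games convergence can be guaranteed in advance.

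Active learning of GNEs has since been extended to preference data \cite{krupa}. Convergence guarantees under noise, however, typically rest on structure such as contractivity \cite{lei}, nonexpansiveness \cite{bravo} or co-coercivity \cite{chandak}; heavy-tailed noise is treated in \cite{sun} for a class of games with a unique equilibrium. With exact evaluations, the homotopy method of Eaves \cite{eaves} approaches the fixed points of any continuous map, and homotopies have also been applied to sample-average approximations \cite{li}. Negative results are known for continuous deterministic dynamics \cite{milionis,soleymani}, for algorithms with a bounded expected number of queries \cite{chen}, and for the computation of fixed points to a prescribed accuracy \cite{brattka}. These do not exclude a randomized scheme with unlimited memory that is only asked to converge.

This paper makes three contributions:
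\begin{enumerate}
\item[i)] We design a scheme that needs to know only the feasible set (\S\ref{sec:scheme}). Its queries almost surely approach a connected set of GNEs, and they converge as soon as this set contains one point with mild local regularity. This gives the conclusion of \cite[Th.~1]{franci} with no hypothesis on the iterates, and without monotonicity, contractivity or uniqueness (Theorem~\ref{th:main} and Corollary~\ref{cor:cases}).
\item[ii)] The same scheme attains the optimal almost sure rate under an error bound, even for non-isolated GNEs. This covers the EV charging game of \cite{franci} (\S\ref{sec:case}).
\item[iii)] We determine for which numbers and dimensions of agents continuity of the BRs is enough. The answers with and without noise differ (Theorem~\ref{th:limits}). We also show that our conditions on the noise cannot be dropped (Proposition~\ref{prop:sharp}).
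\end{enumerate}
The positive results concern a new algorithm, not that of \cite{franci}. They are asymptotic, and the cost can be exponential in the dimension (\S\ref{sec:practical}).

\subsubsection*{Notation}
The Euclidean norm, distance to a set and projection are $\|\cdot\|$, $\dist$ and $\proj$. We write $(s)_+=\max\{s,0\}$ and $\N_0=\N\cup\{0\}$, and $\col(\cdot)$ stacks vectors. A set is totally disconnected if it has no connected subset with more than one point; countable sets are examples. Constants in almost sure (a.s.) $O(\cdot)$ bounds may depend on the game and on the sample path.

\section{Problem formulation}\label{sec:problem}

There are $N\ge2$ agents, indexed by $\mc I=\{1,\dots,N\}$. Agent $i$ chooses $x_i\in\R^{n_i}$, the other decisions are collected in $\bs x_{-i}$, and $n=\sum_i n_i$. The local and coupling constraints together define a feasible set $\mc K\subseteq\R^n$, known to the external entity. Agent $i$ has a private cost $J_i$ and the BR mapping
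\[
f_i(\bs x_{-i})\eqdef\operatorname*{argmin}_{x_i:\,(x_i,\bs x_{-i})\in\mc K}J_i(x_i,\bs x_{-i}).
\]

\begin{standing}[Game]\label{sa:game}
The set $\mc K$ is nonempty, convex and compact. The mapping $f(\bs x)\eqdef\col((f_i(\bs x_{-i}))_{i\in\mc I})$ is single-valued and continuous on $\mc K$.\stend
\end{standing}

Let $g(\bs x)\eqdef f(\bs x)-\bs x$. The set of GNEs is $\mc E\eqdef\{\bs x\in\mc K\mid g(\bs x)=0\}$. Coupling constraints may prevent $f$ from mapping $\mc K$ into itself. By convexity, however,
\begin{equation}\label{eq:F}
F(\bs x)\eqdef\bs x+\tfrac1N g(\bs x)=\tfrac1N\textstyle\sum_{i\in\mc I}(f_i(\bs x_{-i}),\bs x_{-i})\in\mc K .
\end{equation}

At iteration $k$ the entity submits one query $\hat{\bs x}^k\in\mc K$. Instead of the exact BRs $\bs x^k\eqdef f(\hat{\bs x}^k)$, it observes $\bs z^k=\tilde f(\hat{\bs x}^k,\bs\eta^k)$. Here $\tilde f$ is measurable and the $\bs\eta^k$ are independent copies of a random vector $\bs\eta$ of unknown law. We measure the tails by
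\[
\beta(\bs x,t)\eqdef\E\big[(\|\tilde f(\bs x,\bs\eta)-\bs x\|-1/t)_+\big],\qquad t>0.
\]

\begin{standing}[Noise]\label{sa:noise}
For all $\bs x\in\mc K$, $\E[\tilde f(\bs x,\bs\eta)]=f(\bs x)$. Moreover, $\sup_{\bs x\in\mc K}\beta(\bs x,t)\to0$ as $t\downarrow0$.\stend
\end{standing}

The second requirement is uniform integrability, and any additive noise with a fixed zero-mean law satisfies it. It is not listed in \cite{franci}, where the entity is instead assumed to perform its updates with a prescribed mean-square accuracy. Proposition~\ref{prop:sharp} shows that it cannot be omitted. For later use, note that for $\alpha>0$,
\begin{equation}\label{eq:moment}
\beta(\bs x,t)\le t^{\alpha}\,\E\|\tilde f(\bs x,\bs\eta)-\bs x\|^{1+\alpha}.
\end{equation}

\begin{remark}\label{rem:source}
The parameter limit in \cite[Th.~1]{franci} comes from \cite[Lemma~1]{franci}, which assumes that the queries converge. Its existence does not follow from the standing assumptions of that paper. Take $\mc K=[-1,1]^2$, $J_1=(x_1-2x_2)^2$, $J_2=(x_2+2x_1)^2$ and no noise. Use constant proxies $\theta_i\in[-1,1]$, the loss $\frac12(z_i-\theta_i)^2$, and exact proximal steps with unit weight. All seven standing assumptions of \cite{franci} hold, the surrogate problem always has a unique solution, and the algorithm becomes $\hat{\bs x}^{k+1}=\frac12(\hat{\bs x}^k+f(\hat{\bs x}^k))$. Comparing signs shows that $0$ is the only fixed point of this map and the only preimage of $0$. Near $0$ the map multiplies norms by $\sqrt5/2$. Hence no trajectory starting from a nonzero point converges.\stend
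\end{remark}

\section{Active learning across scales}\label{sec:scheme}

Rescale $\mc K$ so that its diameter is less than one. For each \emph{level} $j\in\N_0$, fix a maximal subset of $\mc K$ with pairwise distances at least $2^{-j}$. A \emph{node} $v$ consists of a level $j_v$ and a point $\bs p_v$ of the corresponding subset. Put
\[
r_v\eqdef2^{-j_v},\qquad \mc B_v\eqdef\{\bs x\in\mc K\mid\|\bs x-\bs p_v\|<r_v\}.
\]
Each level has finitely many nodes, and their balls cover $\mc K$. Level $0$ has one node, the root $o$. We order the nodes by level, breaking ties in a fixed way.

Two nodes are \emph{neighbors}, written $u\sim v$, if $|j_u-j_v|\le1$ and $\mc B_u\cap\mc B_v\ne\emptyset$. Thus $v\sim v$, and $u\sim v$ implies $\|\bs p_u-\bs p_v\|\le3r_v$. For $a\ge0$ we also define
\[
\mc C_a(v)\eqdef\{u\mid j_u=j_v+1,\ \|\bs p_u-\bs p_v\|\le a r_v\}.
\]
Comparing volumes gives $|\mc C_a(v)|\le(4a+1)^n$.

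All queries are made through a routine $\Probe(v)$. If this is the $q$-th call of the routine overall, it queries $\bs p_v$ for
\begin{equation}\label{eq:batch}
\lceil r_v^{-2}\log(2nq^2)\rceil
\end{equation}
consecutive iterations. It clips each entry of $\bs z^k-\bs p_v$ to $[-1/r_v,1/r_v]$ and returns the average of the clipped vectors. Truncated means are a standard remedy for heavy tails \cite{bubeck}.

The surrogate of $F$ has one parameter per node, its \emph{label}
\[
\theta_v\eqdef\proj_{\mc K}\big(\bs p_v+\tfrac1N\Probe(v)\big),
\]
which is computed when first needed and never changed. A node $v$ is \emph{active} if
\begin{equation}\label{eq:active}
\dist\big(\bs p_v,\operatorname{conv}\{\theta_u\mid u\sim v\}\big)\le r_v .
\end{equation}
Finally, fix a \emph{gauge} $\omega:(0,1]\to(0,\infty)$ such that, as $t\downarrow0$, $\omega(t)\to0$ and $t^\alpha=o(\omega(t))$ for all $\alpha>0$. The choice $\omega(t)=1/\log(e/t)$ suffices for everything below.

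\begin{algorithm}[t]
\caption{Multiscale active learning}\label{alg:main}
\textbf{Initialization:} no node is visited, used or labeled. Run $\Explore(o)$.

\smallskip
$\Explore(v)$:

$\bullet$ Mark $v$ as visited.

$\bullet$ Take the first unused node $w$ with $\bs p_v\in\mc B_w$, mark it as used, and run $\Descend(w)$.

$\bullet$ For each $u\sim v$ that is unvisited when its turn comes: compute the missing labels of the neighbors of $u$ and, if $u$ is active, run $\Explore(u)$.

\smallskip
$\Descend(v)$:

$\bullet$ For each $u\in\mc C_{j_v}(v)$ in turn: if $\|\Probe(u)\|\le\omega(r_u)$, run $\Refine(u)$ and then $\Descend(u)$.

\smallskip
$\Refine(v)$:

$\bullet$ Set $a\eqdef j_v$, which stays fixed during the call.

$\bullet$ Repeat: probe every $u\in\mc C_{a^2}(v)$. If none gives $\|\Probe(u)\|\le a r_u$, return. Otherwise continue with the first such $u$ in place of $v$.
\end{algorithm}

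Algorithm~\ref{alg:main} is sequential: if a call never returns, its caller never resumes. The routine $\Explore$ follows approximate equilibria to ever finer levels, as in Eaves' method \cite{eaves}, but it may drift along a continuum of GNEs. It therefore launches backtracking searches $\Descend$, which in turn launch faster searches $\Refine$. A search that never returns converges to a GNE. The searches that do return have vanishing radii, because each node is used at most once, and so they create no new cluster points.

\section{Convergence analysis}\label{sec:analysis}

The analysis involves two local properties of an equilibrium. The algorithm need not know whether they hold.

\begin{definition}\label{def:tame}
A GNE $\bs x^\star$ is \emph{tame} if there are points $\bs c_t\in\mc K$ such that, as $t\downarrow0$, $\|\bs c_t-\bs x^\star\|=O(t)$ and
\begin{equation}\label{eq:tame}
\sup_{\bs x\in\mc K,\ \|\bs x-\bs c_t\|<t}\big(\|g(\bs x)\|+\beta(\bs x,t)\big)=o(\omega(t)).
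\end{equation}
It is \emph{regular} if there is $\kappa\ge1$ such that, for all $\bs x\in\mc K$ near $\bs x^\star$, $\E\|\tilde f(\bs x,\bs\eta)-\bs x\|^2\le\kappa$ and
\begin{equation}\label{eq:regular}
\kappa^{-1}\dist(\bs x,\mc E)\le\|g(\bs x)\|\le\kappa\dist(\bs x,\mc E).
\end{equation}
\stend
\end{definition}

By \eqref{eq:moment}, a regular GNE is tame, with $\bs c_t=\bs x^\star$. Neither property requires $\bs x^\star$ to be isolated or stable. We first deal with the noise. Define
\begin{align*}
\varsigma(\bs x,t)&\eqdef\E\min\{t^2\|\tilde f(\bs x,\bs\eta)-\bs x\|^2,1\},\\
\varepsilon(\bs x,t)&\eqdef\sqrt n\,\big(\beta(\bs x,t)+\sqrt{2\varsigma(\bs x,t)}+2t\big).
\end{align*}

\begin{lemma}\label{lem:probe}
Almost surely, all but finitely many calls of $\Probe$ satisfy $\|\Probe(v)-g(\bs p_v)\|\le\varepsilon(\bs p_v,r_v)$.\stend
\end{lemma}
\begin{proof}
Condition on the history at the start of the $q$-th call. Write $t=r_v$ and $L=\log(2nq^2)$, and let $m\ge L/t^2$ be the number in \eqref{eq:batch}. Fix an entry. Its $m$ clipped values are independent copies of a variable $Y$ with $|Y|\le1/t$ and $\E Y^2\le\varsigma(\bs p_v,t)/t^2$. The mean $\E Y$ is within $\beta(\bs p_v,t)$ of the corresponding entry of $g(\bs p_v)$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ the sample mean differs from $\E Y$ by at most
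\[
\sqrt{2L\,\E Y^2/m}+4L/(3tm)\le\sqrt{2\varsigma(\bs p_v,t)}+2t .
\]
A union bound over the entries shows that the call violates the claim with probability at most $q^{-2}$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

Standing Assumption~\ref{sa:noise} bounds the first moments uniformly, and $\min\{s^2,1\}\le s$ for $s\ge0$. Hence, uniformly on $\mc K$,
\begin{equation}\label{eq:err}
\varepsilon(\bs x,t)\le\sqrt n\,\beta(\bs x,t)+O(\sqrt t)\to0\quad\text{as }t\downarrow0.
\end{equation}
Near a regular GNE we have the better bound
\begin{equation}\label{eq:err2}
\varepsilon(\bs x,t)\le\kappa't,\qquad\kappa'\eqdef\sqrt n\,(\kappa+\sqrt{2\kappa}+2).
\end{equation}
From now on we fix a sample path on which Lemma~\ref{lem:probe} holds. All probes of sufficiently high level then satisfy its bound, and we call them \emph{accurate}. We study the three routines starting from the innermost.

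\begin{lemma}\label{lem:refine}
\textup{(i)} If a call of $\Refine$ never returns, then there is $\bar{\bs x}\in\mc E$ with
\begin{equation}\label{eq:rate}
\|\hat{\bs x}^k-\bar{\bs x}\|=O\big(\sqrt{\log\log k/k}\big).
\end{equation}
\textup{(ii)} Let $\bs x^\star$ be regular. No call $\Refine(v)$ with $j_v$ sufficiently large and $\|\bs p_v-\bs x^\star\|\le(2j_v+2)r_v$ returns.\stend
\end{lemma}
\begin{proof}
(i) For $l\ge a$, let $v_l$ be the current node of level $l$. Since $\|\bs p_{v_{l+1}}-\bs p_{v_l}\|\le a^22^{-l}$, these points have a limit $\bar{\bs x}$, and the queries of the call at level $l+1$ lie within $3a^22^{-l}$ of it. For large $l$, $\|g(\bs p_{v_l})\|\le a2^{-l}+\varepsilon(\bs p_{v_l},2^{-l})\to0$. Thus $\bar{\bs x}\in\mc E$.

The call makes at most $(4a^2+1)^n$ probes per level, so its probes at level $l$ have index $q=O(l)$. By \eqref{eq:batch}, for large $l$ every iteration $k$ in such a probe satisfies $4^{l-1}\le k=O(4^l\log l)$. Hence $4^{-l}=O(\log l/k)=O(\log\log k/k)$.

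(ii) All points probed in the call lie within $(2a^2+2a+2)2^{-a}$ of $\bs x^\star$. Take $a$ so large that these probes are accurate, that \eqref{eq:regular} and \eqref{eq:err2} apply to them, and that
\[
\kappa+\kappa'\le a,\qquad\max\{2a+2,\ \kappa(a+\kappa')\}\le a^2-1 .
\]
We show that every round succeeds and preserves the inequality $\dist(\bs p_v,\mc E)\le(a^2-1)r_v$, which holds initially. Let $u$ be a node of level $j_v+1$ whose ball contains a GNE nearest to $\bs p_v$. Then $u\in\mc C_{a^2}(v)$ and $\|\Probe(u)\|\le(\kappa+\kappa')r_u\le ar_u$, so the round succeeds. The selected node $u'$ satisfies
\[
\dist(\bs p_{u'},\mc E)\le\kappa(a+\kappa')r_{u'}\le(a^2-1)r_{u'}.\qedhere
\]
\end{proof}

The nodes reached by nested calls of $\Descend$ from a node $v$ of level $j$ lie within $\sum_{l\ge j}l2^{-l}=(2j+2)2^{-j}$ of $\bs p_v$. A call of $\Refine$ started at level $l$ moves by at most $2l^22^{-l}$. Therefore every query made during $\Descend(v)$, nested calls included, satisfies
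\begin{equation}\label{eq:local}
\|\hat{\bs x}^k-\bs p_v\|\le\rho_{j_v},\qquad\rho_j\eqdef3\textstyle\sum_{l\ge j}l^22^{-l}\to0 .
\end{equation}

\begin{lemma}\label{lem:descend}
\textup{(i)} If a call of $\Descend$ never returns, then $\hat{\bs x}^k$ converges to some $\bar{\bs x}\in\mc E$. If $\bar{\bs x}$ is regular, then \eqref{eq:rate} holds.

\textup{(ii)} Let $\bs x^\star$ be tame. No call $\Descend(w)$ with $j_w$ sufficiently large and $\bs x^\star\in\mc B_w$ returns.\stend
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:refine}(i), we may assume that all calls of $\Refine$ return. Each non-returning call of $\Descend$ then makes another such call. This gives nodes $v_l$ of level $l$, for all large $l$, with $v_{l+1}\in\mc C_l(v_l)$. Their points have a limit $\bar{\bs x}$ with $\|\bs p_{v_l}-\bar{\bs x}\|\le(2l+2)2^{-l}$, and \eqref{eq:local} yields $\hat{\bs x}^k\to\bar{\bs x}$. Since $\|g(\bs p_{v_l})\|\le\omega(2^{-l})+\varepsilon(\bs p_{v_l},2^{-l})\to0$, we have $\bar{\bs x}\in\mc E$. The calls $\Refine(v_l)$ were made and returned for all large $l$. By Lemma~\ref{lem:refine}(ii), $\bar{\bs x}$ is not regular in this case.

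(ii) For large $l$, let $u_l$ be a node of level $l$ whose ball contains $\bs c_{2^{-l}}$. Then $\|\bs p_{u_l}-\bs x^\star\|\le C2^{-l}$ for a constant $C\ge1$. By \eqref{eq:tame} and \eqref{eq:err}, every probe of $u_l$ has norm at most $\omega(2^{-l})$ once $l$ is large.

Let $v$ have large level $l\ge2C$ and satisfy $\|\bs p_v-\bs x^\star\|\le C2^{-l}$. Then $u_{l+1}\in\mc C_l(v)$, so $\Descend(v)$ can return only after a nested call $\Descend(u_{l+1})$ has returned. This applies to $w,u_{j_w+1},u_{j_w+2},\dots$ in turn. A call that returns contains only finitely many nested calls, so $\Descend(w)$ does not return.
\end{proof}

The next lemma is a discrete form of Browder's continuation theorem \cite{browder}. The idea of deriving such statements from Brouwer's theorem in one more dimension is taken from \cite{solan}. The lemma holds for arbitrary labels, so early estimation errors cannot block the exploration.

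\begin{lemma}\label{lem:component}
For any labels $\theta_v\in\mc K$, the root is active, and its connected component $\mc T$ in the graph of active nodes is infinite.\stend
\end{lemma}
\begin{proof}
The root is active because $r_o$ exceeds the diameter of $\mc K$. On $\mc K\times[0,\infty)$ let
\[
\psi_v(\bs x,s)=(r_v-\|\bs x-\bs p_v\|)_+\,(1-|s-j_v|)_+ .
\]
The sum of these functions is locally finite and positive. Put $\phi_v=\psi_v/\sum_u\psi_u$ and $\hat F(\bs x,s)=\sum_v\phi_v(\bs x,s)\theta_v\in\mc K$.

Suppose that $\mc T$ is finite, and let $\bar s=1+\max_{v\in\mc T}j_v$. By Brouwer's theorem, the self-map
\[
(\bs x,s)\mapsto\big(\hat F(\bs x,s),\ \bar s\textstyle\sum_{v\in\mc T}\phi_v(\bs x,s)\big)
\]
of $\mc K\times[0,\bar s]$ has a fixed point $(\bs x,s)$. The nodes with $\phi_v(\bs x,s)>0$ are pairwise neighbors. They are all active, because $\bs x$ lies in their balls and is a convex combination of their labels. So either all of them or none of them belong to $\mc T$. In the first case $s=\bar s$, where $\phi_v=0$ for all $v\in\mc T$. In the second case $s=0$, where $\phi_o=1$. Both cases are contradictory.
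\end{proof}

Let $\Lambda$ denote the set of cluster points of $\{\hat{\bs x}^k\}_{k\in\N}$.

\begin{proposition}\label{prop:explore}
If every call of $\Descend$ returns, then $\Lambda$ is a nonempty, compact, connected subset of $\mc E$ that contains no tame GNE.\stend
\end{proposition}
\begin{proof}
If $\Explore(o)$ returned, the visited nodes would form a finite set whose unvisited neighbors are all inactive. Assigning the missing labels arbitrarily would contradict Lemma~\ref{lem:component}. Hence infinitely many nodes are visited.

Each time a call of $\Explore$ starts or returns, record the argument of the innermost open call of $\Explore$. This gives a sequence $v_1,v_2,\dots$ of active nodes with $v_{l+1}\sim v_l$. Each node is explored at most once and has finitely many neighbors, so it occurs finitely often. Thus $r_{v_l}\to0$ and $\|\bs p_{v_{l+1}}-\bs p_{v_l}\|\to0$. The cluster set $\Lambda'$ of $\{\bs p_{v_l}\}$ is nonempty and compact. It is also connected. Otherwise the sequence would cross the gap between two parts of $\Lambda'$ infinitely often, in vanishing steps, and would have a cluster point in the gap.

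By \eqref{eq:F} and nonexpansiveness of the projection, an accurate probe gives $\|\theta_u-F(\bs p_u)\|\le\varepsilon(\bs p_u,r_u)$. For an active node $v$ of high level, \eqref{eq:active} therefore implies
\[
\tfrac1N\|g(\bs p_v)\|\le r_v+\max_{u\sim v}\big\{\varepsilon(\bs p_u,r_u)+\|F(\bs p_u)-F(\bs p_v)\|\big\}.
\]
The right-hand side vanishes as $j_v\to\infty$, by \eqref{eq:err} and uniform continuity. Hence $\Lambda'\subseteq\mc E$.

Next we show $\Lambda=\Lambda'$. A query made while $v_l$ is the innermost node is of one of two kinds. If it serves to compute a label, it lies within $9r_{v_l}$ of $\bs p_{v_l}$. If it belongs to the search $\Descend(w)$ launched from $v_l$, it lies within $r_w+\rho_{j_w}$ of $\bs p_{v_l}$. Each node is used at most once, so $j_w\to\infty$ along the launches. This proves $\Lambda\subseteq\Lambda'$. Conversely, every point of $\Lambda'$ is a limit along distinct visited nodes, and each visited node $v\ne o$ was probed to compute $\theta_v$. This proves $\Lambda'\subseteq\Lambda$.

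Finally, let $\bs x^\star\in\Lambda$, and let $w$ be any node with $\bs x^\star\in\mc B_w$. Infinitely many visited nodes have their point in $\mc B_w$. As long as $w$ is unused, each such visit uses up $w$ or one of its finitely many predecessors. So $\Descend(w)$ is eventually launched, and it returns by hypothesis. Since $w$ can have any level, Lemma~\ref{lem:descend}(ii) shows that $\bs x^\star$ is not tame.
\end{proof}

These results combine into the main theorem.

\begin{theorem}\label{th:main}
Under Standing Assumptions~\ref{sa:game} and \ref{sa:noise}, Algorithm~\ref{alg:main} satisfies $\|\E[\bs z^k-\hat{\bs x}^k]\|\to0$, and the following statements hold a.s.:
\begin{enumerate}
\item[(i)] $\Lambda$ is a nonempty, compact, connected set of GNEs, and $\|\bs x^k-\hat{\bs x}^k\|\to0$.
\item[(ii)] If $\Lambda$ contains a tame GNE $\bs x^\star$, then $\hat{\bs x}^k\to\bs x^\star$ and $\bs x^k\to\bs x^\star$.
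\item[(iii)] If $\Lambda$ contains a regular GNE $\bs x^\star$, then
\[
\|\hat{\bs x}^k-\bs x^\star\|+\|\bs x^k-\bs x^\star\|=O\big(\sqrt{\log\log k/k}\big).
\]
\end{enumerate}
In particular, if the GNEs that are not tame form a totally disconnected set, both sequences converge a.s. to the same GNE.\stend
\end{theorem}
\begin{proof}
Either some call of $\Descend$ never returns and Lemma~\ref{lem:descend}(i) applies, or Proposition~\ref{prop:explore} applies. In both cases $\Lambda$ is as stated in (i), and $\bs x^k-\hat{\bs x}^k=g(\hat{\bs x}^k)\to0$ by compactness and continuity. Bounded convergence gives $\E[\bs z^k-\hat{\bs x}^k]=\E[g(\hat{\bs x}^k)]\to0$.

If $\Lambda$ contains a tame GNE, we are in the first case, which gives (ii). If that GNE is regular, \eqref{eq:rate} and the upper bound in \eqref{eq:regular} give (iii). Finally, if $\Lambda$ contains no tame GNE, it is a connected subset of the remaining ones. When these form a totally disconnected set, $\Lambda$ is a point.
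\end{proof}

\begin{corollary}\label{cor:cases}
The sequences $\{\hat{\bs x}^k\}$ and $\{\bs x^k\}$ converge a.s. to the same GNE in each of the following cases:
\begin{enumerate}
\item[(a)] $\mc E$ is totally disconnected;
\item[(b)] $\sup_{\bs x\in\mc K}\E\|\tilde f(\bs x,\bs\eta)\|^{1+\alpha}<\infty$ for some $\alpha>0$, and $f$ is H\"older continuous with some exponent;
\item[(c)] the moment bound in (b) holds, and $n=2$.\stend
\end{enumerate}
\end{corollary}
\begin{proof}
Case (a) is immediate. In case (b), \eqref{eq:moment} shows that every GNE is tame with $\bs c_t=\bs x^\star$.

In case (c), suppose that $\Lambda$ is not a point. We find a tame GNE in $\Lambda$, contradicting Theorem~\ref{th:main}(ii). By \eqref{eq:moment}, only the term $\|g(\bs x)\|$ in \eqref{eq:tame} needs checking. On $\mc E$ each coordinate determines the other. Hence $\Lambda$ is the graph of $f_2$ over a nondegenerate interval $I$, the map $f_2$ is strictly monotone there, and $f_1=f_2^{-1}$ on $f_2(I)$. After a reflection we may assume that $f_2$ is increasing.

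Suppose first that $\Lambda\subseteq\partial\mc K$. On some subinterval, $f_2$ then traces the upper or the lower boundary of $\mc K$, so it is concave or convex. Being strictly monotone, it is bi-Lipschitz near any interior point of that subinterval. The corresponding GNE is tame.

Otherwise, shrink $I$ to a compact interval over which the graph lies in the interior of $\mc K$. Let $\lambda>0$ be the slope of its chord. The function $f_2(s)-\lambda s$ has equal values at the endpoints, so it attains its maximum or its minimum at an interior point $x_1^\star$. Put $x_2^\star=f_2(x_1^\star)$. In the case of a maximum, for $\bs x$ near $\bs x^\star$ with $x_1\ge x_1^\star$ and $x_2\le x_2^\star$,
\begin{align*}
0&\le f_2(x_1)-x_2^\star\le\lambda(x_1-x_1^\star),\\
0&\le x_1^\star-f_1(x_2)\le(x_2^\star-x_2)/\lambda .
\end{align*}
Thus $\|g(\bs x)\|=O(\|\bs x-\bs x^\star\|)$ on this quadrant, and \eqref{eq:tame} holds with $\bs c_t=\bs x^\star+(t,-t)$. In the case of a minimum, use the opposite quadrant.
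\end{proof}

\section{Limits of learnability}\label{sec:limits}

We now show that no algorithm can dispense with additional conditions such as those above. In this section $\mc K=[0,1]^n$. Any continuous maps $f_i$ with values in $[0,1]^{n_i}$ are the BRs for the costs $\|x_i-f_i(\bs x_{-i})\|^2$, which are strongly convex in $x_i$. We therefore describe games by their BRs.

A \emph{scheme} is any sequence of Borel maps that produce a query $\hat{\bs x}^k\in\mc K$ and a prediction $\bs y^k\in\mc K$ from $\bs z^1,\dots,\bs z^{k-1}$ and a seed $\xi$, uniform on $[0,1]$. It \emph{succeeds} if $\bs y^k$ converges to a GNE. The queries need not converge, so a scheme may explore forever. Algorithm~\ref{alg:main} is a scheme with $\bs y^k=\hat{\bs x}^k$.

\subsection{Continuity alone is not enough}

We begin with schemes that evaluate a self-map of the square. The proof uses fixed-point sets of the form $(Z\times[0,1])\cup([0,1]\times Z)$, which go back to Orevkov and Baigger (see \cite{brattka}). It also uses a density and majority argument familiar from computability theory (cf.\ \cite{jockusch}). Here the scheme may revise its prediction infinitely often, so the map has to be revised infinitely often too, in places that the scheme has not inspected.

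\begin{lemma}\label{lem:square}
For every scheme that uses exact evaluations of a map, there is a continuous $G:[0,1]^2\to[0,1]^2$ for which, a.s., the predictions do not converge to a fixed point of $G$.\stend
\end{lemma}
\begin{proof}
Let $(W_m,i_m)_{m\ge1}$ list all pairs of a dyadic interval $W\subseteq[0,1]$ and a coordinate $i\in\{1,2\}$. Let $\PP_m$ be the uniform law on $W_m$. We build maps $G_k$ in stages $k=1,2,\dots$, while simulating copies of the scheme. Copy $m$ has its seed distributed as $\PP_m$ and performs one iteration at each stage $k\ge m$, where its query $\hat{\bs x}_m^k$ is answered by $G_k$. Let $y_m^k$ be coordinate $i_m$ of its prediction at that stage. The random variables $\hat{\bs x}_m^k$ and $y_m^k$ are determined before $G_k$ is chosen.

\emph{Stage $k$: intervals.} Initially $I_\emptyset=A_0=(0,1)$. For each binary word $\sigma$ of length $k-1$, choose nonempty open intervals $I_{\sigma0},I_{\sigma1}$ whose closures are disjoint and lie in $I_\sigma$. Put $O_{k,b}=\bigcup_\sigma I_{\sigma b}$ and $A_k=O_{k,0}\cup O_{k,1}$. We require that for all $m\le k$,
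\begin{equation}\label{eq:avoid}
\PP_m\{\text{a coordinate of }\hat{\bs x}_m^k\text{ lies in }A_k\}\le2^{-k}/10 .
\end{equation}
To achieve this, center the intervals at points that are not atoms of the finitely many laws involved, and make them short.

\emph{Stage $k$: heights.} For $m\le k$, call a pair $(T,b)$, with integer $T\ge m$ and $b\in\{0,1\}$, \emph{alive} for copy $m$ if
\[
\PP_m\{y_m^l\in O_{m,b}\}\ge1/3\quad\text{for all }T\le l\le k .
\]
Pairs with $T>k$ are alive. Let $(T_m^k,b_m^k)$ be the lexicographically least alive pair, and define on $[0,1]$
\[
h_k(s)=2^{-k}+\sum_{m\le k}\frac{2^{-m}}{T_m^k}\dist(s,\R\setminus O_{m,b_m^k}).
\]
Let $\chi_k:[0,1]\to[0,1]$ be continuous, equal to $1$ on $A_k$ and to $0$ off $A_{k-1}$. Starting from $\lambda_0=1$, put $\lambda_k=(1-\chi_k)\lambda_{k-1}+\chi_kh_k>0$.

\emph{Stage $k$: directions.} Let $I^k=I_\sigma$ for the word of length $k$ with letters $\sigma_m=1-b_m^k$, and let $I^0=(0,1)$. Let $\bs a_k$ be the center of $I^k\times I^k$. The cross
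\[
U_k=\big(I^{k-1}\times(0,1)\big)\cup\big((0,1)\times I^k\big)
\]
is open and connected, and it contains $\bs a_{k-1}$ and $\bs a_k$. Moving a point along a finite chain of discs in $U_k$ gives a homeomorphism $\Psi_k$ of the square that is the identity off $U_k$ and sends $\bs a_k$ to $\bs a_{k-1}$. Starting from $\bs d_0(\bs x)=\bs a_0-\bs x$, put $\bs d_k=\bs d_{k-1}\circ\Psi_k$. This field has norm at most one, vanishes only at $\bs a_k$, and equals $\bs d_0$ on the boundary. The stage ends with
\[
G_k(\bs x)=\proj_{[0,1]^2}\big(\bs x+\lambda_k(x_1)\lambda_k(x_2)\bs d_k(\bs x)\big).
\]

\emph{The limit map.} A pair that is not alive never revives. For each $m$, therefore, either $T_m^k\to\infty$, or $(T_m^k,b_m^k)$ is eventually a constant $(T_m,b_m)$. In the latter case we say that $m$ \emph{settles}. It follows that $h_k$ converges uniformly to
\[
h(s)=\sum_{m\text{ settles}}\frac{2^{-m}}{T_m}\dist(s,\R\setminus O_{m,b_m}).
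\]
Let $l\ge k$. Off $A_k$ we have $\lambda_l=\lambda_k$. On $A_k$, $\lambda_l(s)$ is a convex combination of $h_k(s),\dots,h_l(s)$. Hence $\lambda_k$ converges uniformly to a continuous $\lambda$, which equals $h$ on $\bigcap_kA_k$ and is positive elsewhere. Its zero set is
\[
Z=\textstyle\bigcap_kA_k\setminus\bigcup_{m\text{ settles}}O_{m,b_m}.
\]

Every $s\notin Z$ has a neighborhood that misses $I^k$ for all large $k$. If $s\notin A_l$, take the complement of the closure of $A_{l+1}$. If $s\in O_{m,b_m}$ with $m$ settling, take that set. So every $\bs x$ with $x_1,x_2\notin Z$ has a neighborhood that misses $U_k$ for all large $k$. There $\bs d_k$ is eventually equal to a continuous field $\bs d$ with no zeros. At these points define
\[
G(\bs x)=\proj_{[0,1]^2}\big(\bs x+\lambda(x_1)\lambda(x_2)\bs d(\bs x)\big),
\]
and elsewhere put $G(\bs x)=\bs x$. Since $\bs d$ is bounded, $G$ is continuous. Since $\bs d$ has no zeros and points to the center on the boundary, every fixed point of $G$ has a coordinate in $Z$. Moreover, $G(\bs x)=G_k(\bs x)$ whenever $x_1,x_2\notin A_k$. By \eqref{eq:avoid}, copy $m$ thus coincides with the true run on $G$ with $\PP_m$-probability at least $0.9$.

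\emph{Conclusion.} Suppose that the predictions converge to a fixed point of $G$ with positive probability. Then, for some $i$, the set $S$ of seeds for which coordinate $i$ converges to a point of $Z$ has positive measure. By Lebesgue's density theorem there is $m$ with $i_m=i$ and $\PP_m(S)>0.9$. Hence
\begin{equation}\label{eq:mass}
\PP_m\{y_m^k\text{ converges to a point of }Z\}>0.8 .
\end{equation}
The open sets $O_{m,0}$ and $O_{m,1}$ cover $Z$, so for some $b$ we have $\liminf_k\PP_m\{y_m^k\in O_{m,b}\}>0.4$. Some pair therefore stays alive forever, and $m$ settles. But then $Z\subseteq O_{m,1-b_m}$, and \eqref{eq:mass} gives $\limsup_k\PP_m\{y_m^k\in O_{m,b_m}\}<0.2$. This is impossible, because $(T_m,b_m)$ stays alive forever.
\end{proof}

Noise creates a second obstruction, of the kind studied by Dembo and Peres \cite{dembo} for tests that make finitely many errors. An \emph{instance} is a game together with a noise model. For a given scheme, let $\Delta_k(\Gamma,\Gamma')$ be the total variation distance between the laws of $(\xi,\bs z^1,\dots,\bs z^k)$ under instances $\Gamma$ and $\Gamma'$.

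\begin{lemma}\label{lem:oscillate}
Fix a scheme, a nonempty complete metric space $\mc G$ of instances, and $\mu:\mc G\to[-\frac14,\frac14]$. Assume that:
\begin{enumerate}
\item[(a)] the first entry of every GNE of $\Gamma$ is at least $\frac34$ if $\mu(\Gamma)>0$, and at most $\frac14$ if $\mu(\Gamma)<0$;
\item[(b)] for each $k$, $\Delta_k(\Gamma,\Gamma')\to0$ as $\Gamma'\to\Gamma$;
\item[(c)] for all $\Gamma$, $k$, $\delta>0$ and $|\nu|\le\frac14$, some $\Gamma'$ within distance $|\nu-\mu(\Gamma)|+\delta$ of $\Gamma$ has $\mu(\Gamma')=\nu$ and $\Delta_k(\Gamma,\Gamma')\le\delta$.
\end{enumerate}
Then the scheme fails with positive probability on some instance in $\mc G$.\stend
\end{lemma}
\begin{proof}
Suppose not. Let $\nu_j=(-2)^{-j}/4$, and use (c) to choose $\Gamma_1$ with $\mu(\Gamma_1)=\nu_1$. Given $\Gamma_j$ with $\mu(\Gamma_j)=\nu_j$, use (a) to choose $k_j>k_{j-1}$, where $k_0=0$, such that the event $D_j=\{(-1)^j(y_1^{k_j}-\frac12)>\frac18\}$ has probability at least $1-2^{-j}$. Then obtain $\Gamma_{j+1}$ from (c) with $k=k_j$, $\delta=2^{-j}$ and $\nu=\nu_{j+1}$.

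The sequence $\Gamma_j$ is Cauchy. By (b), its limit $\Gamma$ satisfies $\Delta_{k_j}(\Gamma_j,\Gamma)\le\sum_{l\ge j}2^{-l}$. By the Borel--Cantelli lemma, under $\Gamma$ all but finitely many $D_j$ occur a.s. The predictions then diverge, a contradiction.
\end{proof}

\begin{theorem}\label{th:limits}
Fix $N\ge2$ and $n_1,\dots,n_N$, and consider all games on $[0,1]^n$ that satisfy Standing Assumption~\ref{sa:game}.
\begin{enumerate}
\item[(i)] With additive standard Gaussian noise, some scheme succeeds a.s. in all these games if and only if $n=2$.
\item[(ii)] With exact answers, some scheme succeeds a.s. in all these games if and only if $n-\max_in_i=1$.
\item[(iii)] If $n-\max_in_i\ge2$, then in either setting every scheme fails a.s. in some game.\stend
\end{enumerate}
\end{theorem}
\begin{proof}
In the games below, unmentioned coordinates play no role and their BR entries are zero.

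(iii) Gaussian noise can be simulated from the seed, so we may assume exact answers. Let $G$ be a continuous self-map of the square, with components $G^{(1)},G^{(2)}$. If $N=2$, keep two coordinates of each agent and put $f_1(x_2)=G(x_2)$ and $f_2(x_1)=x_1$. If $N\ge3$, keep one coordinate of each of three agents and put
\begin{align*}
f_1&=G^{(1)}\big(\proj_{[0,1]}(2x_3-x_2),\,x_2\big),\\
f_2&=G^{(2)}\big(x_1,\,\proj_{[0,1]}(2x_3-x_1)\big),\\
f_3&=(x_1+x_2)/2 .
\end{align*}
In both cases the first two retained entries of any GNE form a fixed point of $G$, and each query can be answered with two evaluations of $G$. Lemma~\ref{lem:square} gives the claim.

It remains to treat $N=2$ and, by symmetry, $n_1=1$.

(ii) Bisection gives points $s_k$ that converge to a fixed point of $f_1\circ f_2:[0,1]\to[0,1]$. Then $(s_k,f_2(s_k))$ converges to a GNE.

(i) If $n_2=1$, apply Corollary~\ref{cor:cases}(c). If $n_2\ge2$, write $x_2=(s,s')$. For a continuous $\psi:[0,1]\to[-\frac14,\frac14]$ and $\gamma\in[0,1]$, put
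\[
f_1(s,s')=\proj_{[1/4,3/4]}(s)+\psi(s'),\qquad f_2(x_1)=(x_1,\gamma).
\]
We apply Lemma~\ref{lem:oscillate} with $\mu=\psi(\gamma)$ and the metric $\|\psi-\psi'\|_\infty+|\gamma-\gamma'|$. At a GNE, $x_1=\proj_{[1/4,3/4]}(x_1)+\mu$, which gives (a). Coupling the Gaussian answers one at a time yields
\begin{equation}\label{eq:tv}
\Delta_k(\Gamma,\Gamma')\le\textstyle\sum_{l\le k}\E_\Gamma\|f(\hat{\bs x}^l)-f'(\hat{\bs x}^l)\|,
\end{equation}
where $f'$ is the BR mapping of $\Gamma'$. This gives (b). For (c), choose $\gamma'$ close to $\gamma$ that is not an atom of the $s'$-coordinate of any of the first $k$ queries under $\Gamma$. Put $\psi'=(1-\chi)\psi+\chi\nu$, where $\chi$ is continuous, $0\le\chi\le1$ and $\chi(\gamma')=1$. Then $\psi'(\gamma')=\nu$. If first $|\gamma'-\gamma|$ and then the support of $\chi$ are small enough, continuity of $\psi$ and \eqref{eq:tv} give both bounds in (c).
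\end{proof}

Thus, with one scalar agent and one agent of dimension two or more, noise turns a problem that is always solvable into one that is not.

\subsection{The conditions on the noise and the rate}

\begin{proposition}\label{prop:sharp}
The following hold already for two scalar agents.
\begin{enumerate}
\item[(i)] No scheme succeeds a.s. for all Lipschitz BRs and all additive zero-mean noise. Hence $\alpha=0$ is not allowed in Corollary~\ref{cor:cases}(b),(c).
\item[(ii)] If uniform integrability is removed from Standing Assumption~\ref{sa:noise}, no scheme achieves $\dist(\hat{\bs x}^k,\mc E)\to0$ a.s. on all instances.
\item[(iii)] For every scheme there is a game with constant BRs and Gaussian noise, whose unique GNE $\bs x^\star$ is regular, such that a.s.
\[
\limsup_{k\to\infty}\sqrt{k/\log\log k}\;\|\bs y^k-\bs x^\star\|\ge\tfrac12 .
\]
\end{enumerate}
\stend
\end{proposition}
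\begin{proof}
(i) Let $\mc G$ consist of the functions $Y\in L^1(0,1)$ whose mean $\mu$ lies in $[-\frac14,\frac14]$, with the complete metric $\|Y-Y'\|_1+\PP\{Y\ne Y'\}$. The answers are $z_1=\proj_{[1/4,3/4]}(x_2)+Y(\eta)$ and $z_2=x_1$, with $\eta$ uniform on $(0,1)$. Condition (a) of Lemma~\ref{lem:oscillate} holds as before. Condition (b) follows from $\Delta_k\le k\,\PP\{Y\ne Y'\}$. For (c), add $(\nu-\mu)/\tau$ to $Y$ on $(0,\tau)$, with $\tau$ small.

For the remaining parts, let $\Gamma_\mu$ be the instance with $f_1\equiv\mu$ and $f_2\equiv0$, standard Gaussian noise on $z_1$, and $z_2=0$.

(ii) Suppose that such a scheme exists. For each $k$, the laws of $\hat x_1^k$ under the various $\Gamma_\mu$ are equivalent, so they share one countable set of atoms. Choose $\mu\in(0,\frac12)$ outside all these sets. Under $\Gamma_\mu$, a.s., $\hat x_1^k$ tends to $\mu$ and never equals it. So the number $M_j$ of queries with $2^{-j}<|\hat x_1^k-\mu|\le2^{1-j}$ is a.s. finite for each $j\ge1$. Choose $\delta_j\in(0,1)$ with $\E[1-(1-\delta_j)^{M_j}]\le2^{-j-1}$.

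Now modify the answers. For a query in the $j$-th range, add $1/(2\delta_j)$ to $z_1$, independently with probability $\delta_j$. For a query with $\hat x_1=\mu$, add $\frac12$. The new answers are unbiased for $f_1\equiv\mu+\frac12$. With probability at least $\frac12$ nothing is ever added and $\hat x_1^k\to\mu$, a contradiction.

(iii) The scheme is defined for all data, so we may draw $\mu$ from a standard normal prior. The posterior mean before iteration $k$ is $m_k=\frac1k\sum_{l<k}z_1^l$, and the posterior variance is $1/k$. Let $k_j=8^j$. Given the seed and the answers before iteration $k_j$, the increment $m_{k_{j+1}}-m_{k_j}$ is centered Gaussian with variance $7/(8k_j)$. The conditional probability that
\[
|m_{k_{j+1}}-y_1^{k_j}|\ge\sqrt{\log j/k_j}
\]
is therefore at least the probability that a standard normal variable exceeds $\sqrt{(8/7)\log j}$. These bounds are not summable. By the conditional Borel--Cantelli lemma, the inequality holds infinitely often a.s. On the other hand, the law of the iterated logarithm gives $|m_{k_{j+1}}-\mu|\le(\frac12+o(1))\sqrt{\log j/k_j}$ a.s. Since $\log\log k_j\sim\log j$, the triangle inequality and Fubini's theorem prove the claim for almost every $\mu\in[0,1]$.
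\end{proof}

\section{Implementation and application}\label{sec:application}

\subsection{Practical considerations}\label{sec:practical}

Algorithm~\ref{alg:main} makes only feasible queries and uses no smoothness constant or moment bound. Given the nodes, which can be generated one level at a time, it needs only averages, projections onto $\mc K$, and the convex least-squares test \eqref{eq:active}.

The number of neighbors of a node can, however, be exponential in $n$, and we give no bound on the time before the rate in Theorem~\ref{th:main}(iii) sets in. Exponential dependence on the dimension is unavoidable for general fixed-point problems \cite{hirsch}. We report no simulations, and we do not claim that the scheme is numerically competitive with \cite{franci} on large instances.

\subsection{Case study: EV charging}\label{sec:case}

In the game of \cite[\S V-B]{franci}, $\mc K$ is a polytope and vehicle $i$ minimizes
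\[
x_i^\top Q_ix_i+c_i^\top x_i+\Big(a\big(\tfrac1N\textstyle\sum_jx_j+d\big)+b\bs 1\Big)^{\!\top}x_i ,
\]
with $Q_i\succ0$ and $a>0$. The noise is Gaussian. When the shared grid constraint binds, the GNEs need not be isolated. The next result covers this game for all prices, as well as the non-monotone game in Remark~\ref{rem:source}.

\begin{corollary}\label{cor:quadratic}
Let $\mc K$ be a nonempty polytope, and let each $J_i$ be quadratic in $\bs x$ and strictly convex in $x_i$. Let the answers be unbiased with uniformly bounded variance. Then, a.s., $\{\hat{\bs x}^k\}$ and $\{\bs x^k\}$ converge to the same GNE at rate $O(\sqrt{\log\log k/k})$.\stend
\end{corollary}
\begin{proof}
The solution of a strictly convex quadratic program, whose linear term and constraint right-hand side are affine in a parameter, is continuous and piecewise affine on the set of feasible parameters, with finitely many polyhedral pieces \cite{bemporad}. Hence both standing assumptions hold, and $\mc K$ is a finite union of polytopes $P$ on which $g$ is affine. In particular $g$ is Lipschitz, which gives the upper bound in \eqref{eq:regular}.

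If $P\cap\mc E=\emptyset$, then $\|g\|$ is bounded away from zero on $P$. Otherwise we use Hoffman's bound \cite{hoffman}: the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation. It gives $\dist(\bs x,P\cap\mc E)\le\kappa_P\|g(\bs x)\|$ on $P$. Thus every GNE is regular, and Theorem~\ref{th:main} applies.
\end{proof}

\section{Conclusion}

Continuous BRs and unbiased, uniformly integrable noise are enough for an external entity to drive all of its queries to a connected set of GNEs. Convergence to a single GNE needs more. It follows from mild regularity at one cluster point, and it has the optimal almost sure rate under an error bound. Without such conditions it cannot be guaranteed under noise beyond two scalar agents. It remains open which classes of non-monotone games admit these guarantees at a cost polynomial in the dimension.

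\end{document}
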